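# Jumps in an Intraday Trades Profile: How Far Can Liquidity Replace Days?

Claude

*Autonomous unpublished manuscript*

## Abstract

A trades profile is estimated from few days, each containing many trades. With $n$ independent days and only a variance bound on the stochastic intensity, relative jumps of size $o(n^{-1/2})$ cannot be detected, however large the daily number of trades $\mu$. We show that stationarity, without mixing or ergodicity, removes this barrier. Let the intensity be a step profile times a strictly stationary factor with mean one and variance at most $\sigma^2$, and let the counts be stationary between jumps. Suppose that the jumps are well separated and bounded in number, and that $n\to\infty$ at most polynomially in $\mu$. Then jumps of relative size at least $\kappa$ can be counted and located if $n\kappa^2\ln\mu\ge(2+\epsilon)\pi^2\sigma^2$. In the worst case they cannot even be detected if $n\kappa^2\ln\mu\le(2-\epsilon)\pi^2\ln(1+\sigma^2)$. The second constant is the exact threshold for log-Gaussian Cox processes when $n=\mu^{o(1)}$. Under a logarithmic moment condition, two days suffice to recover the shape of the profile, while one day does not. No procedure based only on counts pooled across days achieves these gains.

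**Key Words:** change point; conjugate function; counting process; minimax lower bound; multiplicative chaos.

**JEL Codes:** C14, C58.

# 1 Introduction

This paper studies how small a jump in an intraday trades profile can be and still be found. The profile is the expected intensity of the process that counts trades during a day. Sancetta (2021) models it as a step function and estimates it by applying the fused Lasso to counts averaged over $n$ days. He assumes a second moment for the stochastic intensity and leaves dependence within a day unrestricted. Measure jumps relative to the level of the profile. For independent days, his condition on the smallest jump $\kappa$ and the shortest segment $\delta_{\min}$ then reads $n\kappa^2\delta_{\min}^2\to\infty$.

The number of trades per day plays no role in this condition. Yet his sample has about ninety days, and the most liquid contract in it averages 135,000 trades a day. It is natural to ask whether trades can take the place of days.

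Under his conditions they cannot, because the random part of the intensity may jump at the same time every day. We rule this out by supposing that the deseasonalised intensity is stationary. This may seem too weak to help. A stationary intensity can fluctuate at every time scale and can have jumps of its own. Whatever window is chosen, the difference between the averages on the two sides of a point can be as variable as the intensity itself.

However, the intensity has a finite variance to share among all time scales, whereas a jump is present at full size on each of them. With $\mu$ trades a day, we observe of the order of $\ln\mu$ scales. We determine how much this is worth.

## 1.1 Paper Outline and Contribution

Section 2 states the model. Days are independent, and the intensity is the profile times a stationary factor with variance at most $\sigma^2$. Take a bounded number of well separated jumps, and let $n\to\infty$ at most polynomially in $\mu$. Theorems 1 and 2 show that the smallest jump that can be found uniformly over the model lies, asymptotically, between

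$$\pi\sqrt{\frac{2\ln(1+\sigma^2)}{n\ln\mu}}\qquad\text{and}\qquad\pi\sqrt{\frac{2\sigma^2}{n\ln\mu}} .$$

This determines the rate, and the constants agree as $\sigma\to0$. Theorem 3 attains the lower value for log-Gaussian Cox processes with any covariance function, when $n=\mu^{o(1)}$. Proposition 1 shows that the barrier $n^{-1/2}$ remains if we drop stationarity, or if we average over days before looking for jumps.

Theorem 4 concerns a fixed number of days, with a logarithmic moment in place of the variance. Two days are enough to find a bounded number of well separated jumps, and their relative sizes, whenever $\kappa^2\ln\mu\to\infty$.

Section 3 gives two extensions and Section 4 concludes. The proofs are in the Appendix.

## 1.2 Relation to Existing Technical Results

Sancetta (2021) aims at exact recovery of the jumps on a grid. His argument follows Rinaldo (2009), whose recovery theorem was later found to be flawed (see Rojas and Wahlberg, 2014). We use neither theorem. Our target is the exact number of jumps and their approximate locations. Our lower bounds concern mere detection, so they also apply to exact recovery.

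Minimax detection of jumps has been studied for Poisson processes by Fromont et al. (2023), and for Gaussian processes, under conditions on the spectral density, by Keshavarz et al. (2018). Enikeeva et al. (2020) obtain a sharp constant for a bump in stationary Gaussian noise with known covariance. Their constant is determined by the long run variance, which need not be finite here. Khaleghi and Ryabko (2016) dispense with mixing, but they require ergodic segments and a known number of changes, and no rates are possible in their setting. We are not aware of an earlier detection boundary that holds uniformly over stationary noise of bounded variance.

Several of our tools are classical. The conjugate Fourier series diverges logarithmically at a jump (Lukács, 1920), a fact used for edge detection by Gelb and Tadmor (1999). Lemma 1 is a form of the exponential inequality of Chang, Wilson and Wolff (1985), and its Brownian proof follows the approach in Bañuelos and Moore (1999). The likelihood ratio in Theorem 2 is a Gaussian multiplicative chaos (Kahane, 1985), which we control by a truncated second moment as in Berestycki (2017). Arias-Castro et al. (2008) use a related martingale for detection on trees. Finally, Harris (2020) combines a deterministic packing bound with stationarity to obtain a valid test. Theorem 4 applies that idea over many scales.

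# 2 The Model

On day $i=1,\dots,n$ we observe a counting process

$$N^{(i)}(t)=\int_0^t\lambda^{(i)}(s)\,ds+M^{(i)}(t),\qquad t\in[0,1].$$

Here, $M^{(i)}$ is a martingale with respect to a filtration that may include unobserved variables. The profile is $h(t)=\mathbb E\lambda^{(i)}(t)$, and the deseasonalised intensity is $\zeta^{(i)}=\lambda^{(i)}/h$. The constants $C_0\ge2$ and $\sigma>0$ are fixed throughout.

**Regularity Conditions.**

**Condition 1** *(Days)* The pairs $(N^{(i)},\lambda^{(i)})$ are independent and identically distributed.

**Condition 2** *(Model h)* There are points $0=\delta_0<\dots<\delta_J=1$ such that $h=h_j$ on $\mathcal D_j=(\delta_{j-1},\delta_j]$, where $\mu/C_0\le h_j\le C_0\mu$. For some $\kappa\in(0,2)$,

$$\kappa_j:=\frac{2|h_{j+1}-h_j|}{h_{j+1}+h_j}\ge\kappa,\qquad j=1,\dots,J-1 .$$

We write $\delta_{\min}=\min_j|\mathcal D_j|$.

**Condition 3** *(Stationarity)* (a) The process $\zeta^{(i)}$ is the restriction to $[0,1]$ of a measurable, strictly stationary process. (b) Within each $\mathcal D_j$, the increments of $N^{(i)}$ are strictly stationary.

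**Condition 4** *(Moments)* $Var(\zeta^{(i)}(t))\le\sigma^2$.

**Remarks on Dependence.** There is no mixing, ergodicity or smoothness condition within a day. For a Cox process, that is, one which is Poisson given $\zeta^{(i)}$, Condition 3(b) follows from 3(a). Self excitation is also allowed. For example, take any stationary point process with an intensity, such as a Hawkes process, and retain a point at time $t$ with probability proportional to $h(t)$. The result satisfies Condition 3. A Hawkes process with a time varying baseline is in general not covered.

Projecting the intensity onto the natural filtration preserves its mean and does not increase its variance. Hence, when the $\delta_j$ are rational, our processes satisfy the conditions of Sancetta (2021) for each $\mu$.

**Summary of Main Result.** We let $\mu\to\infty$. The number of days, the profile and the law of $\zeta^{(i)}$ may all vary with $\mu$, so the results are uniform. For an estimator $\hat\delta_1<\dots<\hat\delta_{\hat J-1}$, define

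$$\mathcal R(x)=\Big\{\hat J=J\text{ and }|\hat\delta_j-\delta_j|\le x\text{ for all }j<J\Big\}.$$

For a bounded number of well separated jumps, the size of $n\kappa^2\ln\mu$ decides whether this event can have probability going to one.

## 2.1 Notation

We write $x\lesssim y$ if $x\le Cy$, where $C$ depends only on the fixed constants in the statement at hand. For an interval $I$, $N(I)$ is the number of trades in $I$. The imaginary unit is $\mathrm i$. We omit the index of the day when it is irrelevant, and we set $\sigma_0^2=\ln(1+\sigma^2)$.

## 2.2 Estimation of the Jumps

Choose a grid size $L\ge10$ and a window $w$ such that $K:=wL\ge2$. Let $r=1-1/K$. For a finite signed measure $X$, a time $t$ and $u\in[0,1]$, define

$$c_k(t,u)=\frac{2r^k}{w}\int_{(t-uw,\;t+(1-u)w]}e^{2\pi\mathrm ik(s-t)/w}\,dX(s),\qquad k\ge1 .$$

These are damped Fourier coefficients on a window that contains $t$. We average over the position of the window and set

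$$V(t)=\int_0^1\sum_{k\ge1}\operatorname{Im}c_k(t,u)\,du,\qquad Q(t)=\frac12\int_0^1\sum_{k,l\ge1}\frac{\min(k,l)}{\max(k,l)}\,c_k(t,u)\overline{c_l(t,u)}\,du. \tag{1}$$

Summing the series gives $V(t)=\int\psi(s-t)\,dX(s)$, where

$$\psi(x)=\frac1w\Big(1-\frac{|x|}{w}\Big)_+\frac{2r\sin(2\pi x/w)}{1-2r\cos(2\pi x/w)+r^2}.$$

The kernel is close to $1/(\pi x)$ for $1/L\ll|x|\ll w$, so it gives equal weight to every scale. The nonnegative quantity $Q(t)$ plays the role of a variance for $V(t)$.

Let $V_i,Q_i$ be the statistics for $X=N^{(i)}$. Put $\eta=1/\ln L$ and $\Theta=\{\pm e^{k/\ln L}:k\in\mathbb Z,\ |k|\le\ln^3L\}$. We *flag* a point $t\in L^{-1}\mathbb Z\cap(2w,1-2w)$ if

$$\max_{\theta\in\Theta}\ \sum_{i=1}^n\ln\Big(\eta+(1-\eta)\,e^{\theta V_i(t)-\theta^2Q_i(t)/2}\Big)>\ln L+5\ln\ln L. \tag{2}$$

The term $\eta$ limits the influence of an unusually volatile day. We split the flagged points into groups at every gap longer than $3w$, and take one point from each group as an estimated jump. The procedure does not use $\sigma$, $\kappa$ or $J$.

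## 2.3 Consistency

**Theorem 1** *Consider the estimator of Section 2.2.*

*(a) Under Conditions 1, 2 and 3(b), for every $n$, the probability of flagging some point farther than $w$ from all the jumps is at most $5/\ln L$.*

*(b) Suppose that the Regularity Conditions hold, that $n\to\infty$ and that $n\le\mu^{C_0}$. Let $w\le\delta_{\min}/8$, $L=o(\mu)$ and $K\ge\mu^{1/C_0}$. If, for a fixed $\epsilon>0$,*

$$n\kappa^2\ln^2K\ge(2+\epsilon)\pi^2\sigma^2\ln L, \tag{3}$$

*then, for large $\mu$,*

$$1-\Pr(\mathcal R(w))\lesssim J\Big(\frac1n+\frac{\ln\ln L}{\ln L}\Big).$$

In particular, suppose that $J$ is bounded and $\delta_{\min}=\mu^{-o(1)}$. Take $L=\lfloor\mu/\ln\mu\rfloor$ and $w=\min\{\delta_{\min}/8,1/\ln\mu\}$. Then $\ln K$ and $\ln L$ are both equivalent to $\ln\mu$, and $\Pr(\mathcal R(w))\to1$ provided that

$$n\kappa^2\ln\mu\ge(2+\epsilon)\pi^2\sigma^2. \tag{4}$$

Taking $w=\mu^{-a}$ with $0<a<1$ locates the jumps at a polynomial rate. It multiplies the right hand side of (4) by $(1-a)^{-2}$.

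## 2.4 Lower Bounds

We test a constant profile against profiles with one jump of relative size $\kappa$ at an unknown time $T\in[1/4,3/4]$. The *total error* of a test is its probability of rejecting the null, plus the supremum over $T$ of its probability of missing the jump. Any estimator gives a test, namely to reject when $\hat J\ne1$.

**Theorem 2** *Let $n\ge1$ depend on $\mu$ in any way. Suppose that, for a fixed $\epsilon\in(0,2)$,*

$$n\kappa^2\ln\mu\le(2-\epsilon)\pi^2\ln(1+\sigma^2). \tag{5}$$

*Then there are a null and alternatives satisfying the Regularity Conditions for which every test has total error at least $1-o(1)$. They are Cox processes in which $\ln\zeta$ is a stationary Gaussian process. Its law depends on $\mu$, but is known and is the same under all the hypotheses.*

Since $\ln(1+\sigma^2)/\sigma^2\to1$ as $\sigma\to0$, the number $2\pi^2$ in (4) cannot be replaced by a smaller absolute constant. For $\sigma=1/2$, the critical values of $\kappa$ in (4) and (5) differ by less than 6%. The process in the proof has essentially a $1/f$ spectrum, so it spreads its variance evenly over the observable scales.

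The next result shows that the factor $\ln\mu$ needs both stationarity and access to the individual days.

**Proposition 1** *(a) If $n\kappa^2\to0$, there are hypotheses satisfying Conditions 1, 2, 3(b) and 4 for which every test has total error at least $1-o(1)$. This holds for any $\mu$, even when $T=1/2$ is known.*

*(b) If $\kappa\le1$ and $n\kappa^2\le2\sigma^2$, then for any $\mu$ there are hypotheses satisfying the Regularity Conditions, with $\zeta\ge1/2$, for which every test based on $\sum_{i\le n}N^{(i)}$ has total error at least $1/(4e)$.*

Part (a) says that the dependence of Sancetta's condition on $\kappa$ cannot be improved under his assumptions. Part (b) covers the fused Lasso with any penalty that is fixed or computed from the pooled counts. When $n=1$, it covers every procedure.

## 2.5 The Exact Threshold for Log-Gaussian Cox Processes

The gap between (4) and (5) closes for the class used in Theorem 2. To see this, apply the procedure of Section 2.2 with $dN^{(i)}(x)$ replaced by

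$$\ln\big(1+N^{(i)}((x,x+1/L])\big)\,dx. \tag{6}$$

**Theorem 3** *Suppose that the Regularity Conditions hold and that the days are Cox processes with $\ln\zeta$ Gaussian, with any covariance function. Let $J$ be bounded, $\delta_{\min}=\mu^{-o(1)}$, $n\to\infty$ and $n=\mu^{o(1)}$. Use (6) with $L=\lfloor\mu/(n\ln^2\mu)\rfloor$ and $w=\min\{\delta_{\min}/8,1/\ln\mu\}$. If*

$$n\kappa^2\ln\mu\ge(2+\epsilon)\pi^2\ln(1+\sigma^2)$$

*for a fixed $\epsilon>0$, then $\Pr(\mathcal R(2w))\to1$.*

## 2.6 Estimation from Two Days

By Proposition 1(b), one day is not enough to detect even a jump of fixed size. We now show that two days are enough. Each day produces a small set of candidate times, and we intersect the two sets.

Let $p=\lfloor(\log_2\mu)/160\rfloor$, $\ell_k=256^{-k}$ and $\phi(y)=\min\{y^2,1\}$. For a given day, put

$$R_\ell(x)=\ln\frac{1+N((x,x+\ell])}{1+N((x-\ell,x])}.$$

Call $t$ *dominant at scale $\ell$* if

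$$\int_{|x-t|\le2\ell}\phi(R_\ell(x))\,dx>\int_{2\ell<|x-t|\le258\ell}\phi(R_\ell(x))\,dx. \tag{7}$$

A day *marks* $t$ if $t$ is dominant at $8p$ or more of the $9p$ scales $\ell_{p+1},\dots,\ell_{10p}$.

Keep the points of $\ell_{10p}\mathbb Z\cap(3\ell_p,1-3\ell_p)$ that are marked by both days. Split them into groups at every gap longer than $6\ell_p$, and take one point $\hat\delta_j$ from each group. Finally, let $\hat d_j$ be a median of $R_{2^{-k}}(\hat\delta_j)$, $k=p+1,\dots,2p$, computed on the first day. This estimates $d_j=\ln(h_{j+1}/h_j)$.

**Theorem 4** *Let $n=2$. Suppose that Conditions 1–3 hold, that $\mathbb E\ln\zeta(t)\ge-B$ for a fixed $B>0$, that $p\ge1$ and that $\delta_{\min}\ge2^{-p}$. Then, with $\mathcal R=\mathcal R(3\ell_p)$,*

$$1-\Pr(\mathcal R)\lesssim\frac{J}{\kappa^2\ln\mu},\qquad \mathbb E\big[1_{\mathcal R}\,\phi(\hat d_j-d_j)\big]\lesssim\frac1{\ln\mu}\quad\text{for }j<J.$$

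No second moment is needed. For bounded $J$ and $\kappa^2\ln\mu\to\infty$, the jumps are located within $3\ell_p\lesssim\mu^{-1/20}$, and all ratios of levels are estimated consistently. The overall level cannot be recovered from two days, because $\zeta$ may be a random constant.

The order $(\ln\mu)^{-1/2}$ for $\kappa$ is optimal. Indeed, the process in Theorem 2 has $\mathbb E\ln\zeta=-\sigma_0^2/2$, so we can apply that theorem with $\sigma_0^2=2B$.

# 3 Extensions

## 3.1 Scheduled Events

Suppose that $\delta_j$ is known, and take $L$ and $w$ as in Theorem 1(b). By Lemma 3 and the decomposition (A.2), the statistic

$$\frac{\pi}{n\ln K}\sum_{i=1}^nV_i(\delta_j)$$

is unbiased for $h_{j+1}-h_j$ under the Regularity Conditions. Its relative mean square error is $\lesssim n^{-1}+(n\kappa^2\ln^2\mu)^{-1}$.

Conversely, a jump at a known time cannot be detected if $n\kappa^2\ln^2\mu\to0$; see the end of Section A.1.3. Hence, as $n\to\infty$, an oracle who knows the time can detect jumps that are smaller by a factor of order $\sqrt{\ln\mu}$.

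## 3.2 Dependent Days

Suppose that the days are identically distributed with beta mixing coefficients $\beta(\cdot)$, and keep every $k$-th day. The joint law of the retained days is within $n\beta(k)$ of the product law in total variation. Under geometric mixing, Theorem 1 therefore holds with $n$ replaced by $\lfloor n/k\rfloor$, where $k$ is a suitable multiple of $\ln n$, at the cost of an additional error $o(1)$. We do not claim that this logarithmic loss is sharp. Theorem 4 holds for two days that are $k$ days apart, with an additional error $\beta(k)$.

# 4 Conclusion

With a moment condition alone, liquidity cannot overcome the barrier $n^{-1/2}$. Once the deseasonalised intensity is stationary, the effective sample size for finding jumps is of order $n\ln\mu$. This gain is lost by averaging over days at the outset.

The gain is logarithmic, and the power results are asymptotic. In particular, the constants in Theorem 4 were chosen for a short proof and are far too large for practical use. The bound on false detections in Theorem 1(a) holds in finite samples. For fixed $\sigma$ and the whole stationary class, we have not determined where the exact constant lies between (4) and (5).

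# Appendix

# A.1 Proofs

For a geometrically decaying complex sequence $b=(b_k)_{k\ge1}$, define

$$F(z)=\sum_kb_kz^k,\qquad v(b)=\operatorname{Im}F(1),\qquad q(b)=\frac12\sum_{k,l}\frac{\min(k,l)}{\max(k,l)}b_k\bar b_l .$$

Let $b^u$ be the sequence with entries $e^{-2\pi\mathrm iku}b_k$. For a random measure $X$ and fixed $t$, write $\|X\|_V^2=\mathbb EV(t)^2$ and $\|X\|_Q^2=\mathbb EQ(t)$. We identify a function with the measure that has it as density.

## A.1.1 Preparatory Lemmas

The first lemma is deterministic.

**Lemma 1** *With $dA$ denoting area measure,*

$$q(b)=\frac1\pi\int_{|z|<1}\ln\frac1{|z|}\;\frac{1-|z|^2}{|1-z|^2}\;|F'(z)|^2\,dA(z). \tag{A.1}$$

*Moreover,*

$$\int_0^1v(b^u)^2du=\int_0^1q(b^u)\,du=\frac12\sum_k|b_k|^2,\qquad\int_0^1e^{v(b^u)-q(b^u)/2}\,du\le1 .$$

**Proof.** On the circle of radius $x$, the Poisson kernel in (A.1) has Fourier coefficients $x^{|k|}$. Hence the right hand side of (A.1) equals

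$$2\sum_{k,l}kl\,b_k\bar b_l\int_0^1x^{2\max(k,l)-1}\ln(1/x)\,dx .$$

The integral is $(2\max(k,l))^{-2}$, which gives (A.1). The next two identities follow by orthogonality.

Let $W$ be planar Brownian motion started at zero, and let $\tau$ be its exit time from the unit disc. Up to time $\tau$, $\operatorname{Im}F(W)$ is a martingale started at zero, with total quadratic variation $S=\int_0^\tau|F'(W_s)|^2ds$. Therefore

$$\mathbb E\exp\{\operatorname{Im}F(W_\tau)-S/2\}\le1 .$$

The expected occupation density of $W$ before $\tau$ is $\pi^{-1}\ln(1/|z|)$. By the Markov property, for bounded $g$,

$$\mathbb E[S\,g(W_\tau)]=\frac1\pi\int\ln\frac1{|z|}\,|F'(z)|^2\,\mathbb E_z\,g(W_\tau)\,dA(z).$$

The exit law from $z$ has the Poisson kernel as its density with respect to the uniform law, which is the exit law from zero. By (A.1), it follows that $\mathbb E[S\mid W_\tau=e^{-2\pi\mathrm iu}]=q(b^u)$. Jensen's inequality, conditionally on $W_\tau$, completes the proof. ■

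By (A.1), $\|\cdot\|_Q$ is a seminorm. Stationarity turns Lemma 1 into a bound at a fixed time.

**Lemma 2** *Suppose that the restriction of $X$ to $(t-uw,t+(1-u)w]$, translated to $(0,w]$, has the same law for all $u\in[0,1]$. Then $\mathbb Ee^{\theta V(t)-\theta^2Q(t)/2}\le1$ for every real $\theta$.*

**Proof.** Let $b=(c_k(t,0))_k$. By assumption, $(c_k(t,u))_k$ has the same law as $b^u$. By Jensen's inequality in $u$ and Tonelli's theorem,

$$\mathbb Ee^{\theta V-\theta^2Q/2}\le\mathbb E\int_0^1e^{\theta v(b^u)-\theta^2q(b^u)/2}\,du .$$

Apply Lemma 1 to $\theta b$. ■

We next collect bounds on the two statistics.

**Lemma 3** *We have $|\psi|\le2L$, and the following hold.*

*(a) If $f$ is strictly stationary with variance at most $A$, then for $X=f$ we have $\mathbb EV(t)=0$, $\|f\|_V^2\le A$ and $\|f\|_Q^2\le A$.*

*(b) If $\sup_s\mathbb Ef(s)^2\le A$, then $\|f\|_V\le\sqrt A\ln(2K)$ and $\|f\|_Q^2\le2A\ln K$.*

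*(c) Under Condition 2, $\|M\|_V^2+\|M\|_Q^2\lesssim\mu L$.*

*(d) For $X=\operatorname{sign}(\cdot-\delta)$, $\big|V(t)-\frac2\pi\ln K\big|\le4L|t-\delta|$.*

**Proof.** First, $|\psi|\le(2/w)\sum_kr^k\le2K/w=2L$.

(a) Constants have zero coefficients, so we may centre $f$. With $b$ as in the proof of Lemma 2, Jensen's inequality and Lemma 1 bound both squared seminorms by $\frac12\sum_k\mathbb E|b_k|^2$. As $f$ is real, Bessel's inequality bounds this by $w^{-1}\int_t^{t+w}\mathbb Ef^2\le A$.

(b) Direct integration gives $\int|\psi|=\frac2\pi\ln\frac{1+r}{1-r}\le\ln(2K)$. The first bound follows by Minkowski's inequality. Now let $F$ have coefficients $c_k(t,u)$, and put $y=e^{2\pi\mathrm i(s-t)/w}$. Integrating over the window and using Minkowski's inequality again,

$$F'(z)=\frac1w\int\frac{2ry}{(1-ryz)^2}f(s)\,ds,\qquad \mathbb E|F'(z)|^2\le\frac{4r^2A}{(1-r^2|z|^2)^2}.$$

The Poisson kernel has mean one on each circle. Hence (A.1) gives

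$$\|f\|_Q^2\le8A\sum_kkr^{2k}\int_0^1x^{2k-1}\ln(1/x)\,dx=2A\ln\frac1{1-r^2}\le2A\ln K .$$

(c) For bounded deterministic $g$, $\mathbb E|\int g\,dM|^2=\int|g|^2h$. By Parseval's identity,

$$\mathbb E\Big|\sum_k\alpha_kc_k(t,u)\Big|^2\le\frac{4C_0\mu}{w}\sum_k|\alpha_k|^2r^{2k}.$$

Take $\alpha_k=1$ for $V$. For $Q$, take $\alpha_k=kz^{k-1}$ and use (A.1). In both cases the bound is a multiple of $(\mu/w)\sum_kr^{2k}\le\mu L$.

(d) For $\delta=t$,

$$V(t)=4\sum_kr^k\int_0^1(1-x)\sin(2\pi kx)\,dx=\frac2\pi\sum_k\frac{r^k}{k}=\frac2\pi\ln K .$$

Moving the jump to $\delta$ changes this by at most $2|t-\delta|\sup|\psi|$. ■

The last lemma gives the power of (2). It uses only a first moment of $Q_i$.

**Lemma 4** *Fix $t$ and $\epsilon'>0$, and let $L\to\infty$. Suppose that the pairs $(V_i,Q_i)$ are independent and identically distributed, with $\mathbb EV_i=m$, $\mathbb EQ_i\le\nu^2$ and $\mathbb EV_i^2\lesssim\nu^2+m^2$. Suppose that*

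$$nm^2\ge(2+\epsilon')\nu^2\ln L,\qquad\big|\ln(n|m|)\big|\lesssim\ln L .$$

*Then (2) fails with probability $\lesssim1/n+\ln\ln L/\ln L$.*

**Proof.** By the last assumption, some $\theta\in\Theta$ satisfies $n\theta m=(2+o(1))\ln L$. Put $a_i=\theta V_i$ and $g_i=\theta^2Q_i/2$. Then

$$n\mathbb Eg_i\le\frac{2+o(1)}{2+\epsilon'}\ln L,\qquad n\mathbb Ea_i^2\lesssim\ln L+\frac{\ln^2L}{n}.$$

Let $D=2\ln\ln L$. By concavity of the logarithm, and because $\eta\le1/2$,

$$\ln(\eta+(1-\eta)e^x)\ge\max\{(1-\eta)x,\ln\eta\}\ge(1-\eta)\max\{x,-D\}.$$

Moreover,

$$\max\{a_i-g_i,-D\}\ge y_i:=a_i-\min\{g_i,D+|a_i|\}.$$

Hence the left hand side of (2) is at least $(1-\eta)\sum_iy_i$.

Since $y_i\ge a_i-g_i$,

$$\mathbb E\sum_iy_i\ge\Big(1+\frac{\epsilon'}{2+\epsilon'}+o(1)\Big)\ln L .$$

Since $|y_i|\le2|a_i|+\min\{g_i,D\}$, we have $y_i^2\le8a_i^2+2Dg_i$. Therefore $Var(\sum_iy_i)\lesssim D\ln L+\ln^2L/n$. Chebyshev's inequality gives the result. ■

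## A.1.2 Proof of Theorem 1

**Proof of Point (a).** Let $t$ be a grid point farther than $w$ from all the jumps. Lemma 2 applies by Condition 3(b). By independence, for each $\theta$, the exponential of the sum in (2) has mean at most one. There are at most $L$ grid points and at most $5\ln^3L$ values of $\theta$. Markov's inequality and the union bound give $5/\ln L$.

**Proof of Point (b).** Fix $j<J$ and a grid point $t$ with $|t-\delta_j|\le1/L$. Let $\bar h=(h_j+h_{j+1})/2$ and $\rho=(h_{j+1}-h_j)/(2\bar h)$, so that $|\rho|=\kappa_j/2$. On $[t-w,t+w]$,

$$dN(s)=\bar h\,\zeta(s)\,ds+\bar h\rho\operatorname{sign}(s-\delta_j)\,\zeta(s)\,ds+dM(s). \tag{A.2}$$

Taking expectations and using Lemma 3(d), the mean $m=\mathbb EV_i(t)$ satisfies

$$|m|=(1+o(1))\,\frac{\bar h\kappa_j\ln K}{\pi} .$$

Apply parts (a), (b) and (c) of Lemma 3 to the three terms of (A.2), in that order. This gives

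$$\|N\|_Q\le\nu:=\bar h\big(\sigma+C\kappa_j\sqrt{\ln K}+C\sqrt{L/\mu}\big),\qquad\|N\|_V\lesssim\nu+|m| .$$

Recall that $L=o(\mu)$, $\ln L\lesssim\ln K$ and $n\to\infty$. By (3),

$$\frac{\nu\sqrt{\ln L}}{|m|\sqrt n}\le(1+o(1))\frac{\pi\sigma\sqrt{\ln L}}{\kappa\sqrt n\ln K}+C\sqrt{\frac{\ln L}{n\ln K}}\le\frac1{\sqrt{2+\epsilon}}+o(1). \tag{A.3}$$

Also, by (3) and $n\le\mu^{C_0}$, $n|m|$ lies between one and a fixed power of $L$. Lemma 4, with $\epsilon'=\epsilon/2$, bounds the probability that $t$ is not flagged.

Now take a union bound over $j$ and use Point (a). Outside an event of the stated probability, each jump has a flagged point within $1/L$, and each flagged point is within $w$ of a jump. As $\delta_{\min}\ge8w$, there is exactly one group for each jump. ■

## A.1.3 Proof of Theorem 2

Sums over $k$ in this proof run over the odd integers $1\le k\le\mu$. Let $\omega_k=(\ln\mu)^{-1/2}$ for $k\le\ln\mu$, and $\omega_k=1$ otherwise. Put

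$$H=\sum_k\frac1{k\omega_k}=\Big(\frac12+o(1)\Big)\ln\mu,\qquad s_k^2=\frac{\sigma_0^2}{k\omega_kH}.$$

With independent standard normal variables $\xi_{ik},\xi'_{ik}$, define

$$G_i(t)=\sum_ks_k(\xi_{ik}\cos kt+\xi'_{ik}\sin kt),\qquad\zeta^{(i)}=e^{G_i-\sigma_0^2/2}.$$

Then $G_i$ is stationary with variance $\sigma_0^2$. Hence $\zeta^{(i)}$ has mean one and variance $\sigma^2$.

Define $d$ by $2\tanh(d/2)=\kappa$. By (5), $nd^2\to0$ and $d/\kappa\to1$. We take Cox processes with $h=\mu$ under the null, and $h_T=\mu\exp\{(d/2)\operatorname{sign}(\cdot-T)\}$ under the alternative. Let $T$ be uniform on $[1/4,3/4]$. It suffices to show that the total variation distance between the null and the mixture of alternatives goes to zero.

**Step 1: smoothing the jump.** Let

$$g_T(t)=\frac{2d}\pi\sum_k\frac{\sin k(t-T)}k .$$

This is a Fourier partial sum of the square wave that equals $(d/2)\operatorname{sign}(t-T)$ for $|t-T|<\pi$. Such partial sums are uniformly bounded, so $|g_T|\lesssim d$. By Parseval's identity, the squared $L_2$ error is $\lesssim d^2/\mu$.

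The total variation distance between Poisson processes with intensities $f_1,f_2$ is at most $\{\int(\sqrt{f_1}-\sqrt{f_2})^2\}^{1/2}$. Apply this to the $n$ days given the $G_i$, and take expectations. Replacing $h_T$ by $\mu e^{g_T}$ then changes the law of the data by $\lesssim(n\mu\cdot d^2/\mu)^{1/2}\to0$, uniformly in $T$.

After this replacement, the data are generated from the functions $G_i+g_T$ by the same mechanism that generates the null data from the $G_i$. Hence we may suppose that these functions are observed directly.

**Step 2: the likelihood ratio.** Adding $g_T$ shifts the normal coefficients. The likelihood ratio is $\mathcal L_T=\exp\{Y(T)-Var(Y(T))/2\}$, where $Y=\sum_kY_k$ and

$$Y_k(T)=\frac{2d}{\pi ks_k}\sum_{i=1}^n(\xi'_{ik}\cos kT-\xi_{ik}\sin kT).$$

Under the null, the $Y_k$ are independent centred Gaussian processes with

$$Cov(Y_k(T),Y_k(T'))=2\gamma\,\frac{\omega_k}k\cos k(T-T'),\qquad\gamma:=\frac{2nd^2H}{\pi^2\sigma_0^2}.$$

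By (5), $\gamma\le2-\epsilon/2$ for large $\mu$. Let $Y^{(j)}=\sum_{k\le e^j}Y_k$. Its variance $v_j$ satisfies $v_j\le\gamma j+4\le6j$ for $j\ge1$.

For $0<|x|\le1/2$, sums of $\cos kx$ over consecutive odd $k$ are $\lesssim1/|x|$ in absolute value. Summation by parts, on the two ranges where $\omega_k$ is constant, gives

$$\Big|\sum_{k>y}\frac{\omega_k}k\cos kx\Big|\lesssim\frac1{y|x|},\qquad y\ge1. \tag{A.4}$$

In particular, for each fixed $x_0>0$, uniformly over $|T-T'|\ge x_0$,

$$|Cov(Y(T),Y(T'))|\lesssim\frac{\ln\ln\mu}{\sqrt{\ln\mu}}+\frac1{x_0\ln\mu}\to0. \tag{A.5}$$

**Step 3: a truncated second moment.** Put $\alpha=\epsilon/8$ and fix an integer $j_0\ge1$. Define

$$E_T=\{Y^{(j)}(T)\le v_j+\alpha j\text{ for all }j\ge j_0\}.$$

Let $Z$ and $\tilde Z$ be the averages over $T$ of $\mathcal L_T$ and $\mathcal L_T1_{E_T}$. Expectations below are under the null. Under the alternative $T$, $Y^{(j)}(T)$ is normal with mean and variance $v_j$. Therefore

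$$\mathbb E(Z-\tilde Z)=1-\mathbb E\tilde Z\le\sum_{j\ge j_0}e^{-\alpha^2j/12}. \tag{A.6}$$

Suppose that $e^{-j-1}<|T-T'|\le e^{-j}$ with $j\ge j_0$. Factor each likelihood ratio into the independent contributions of $k\le e^j$ and $k>e^j$. On $E_T$, the first factor of $\mathcal L_T$ is at most $e^{v_j/2+\alpha j}$. After using this bound, we drop the indicator. The first factor of $\mathcal L_{T'}$ has mean one. The product of the two second factors has mean

$$\exp\Big\{\sum_{k>e^j}Cov(Y_k(T),Y_k(T'))\Big\},$$

which is bounded by (A.4). Hence

$$\mathbb E[\mathcal L_T1_{E_T}\mathcal L_{T'}]\lesssim e^{(\gamma/2+\alpha)j}\le e^{(1-\alpha)j}.$$

These pairs $(T,T')$ have measure $\lesssim e^{-j}$. For $|T-T'|>e^{-j_0}$, (A.5) gives $\mathbb E\mathcal L_T\mathcal L_{T'}=1+o(1)$ uniformly. We deduce that

$$\mathbb E\tilde Z^2\le1+o(1)+C\sum_{j\ge j_0}e^{-\alpha j}. \tag{A.7}$$

Finally,

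$$\mathbb E|Z-1|\le\mathbb E(Z-\tilde Z)+(\mathbb E\tilde Z^2-2\mathbb E\tilde Z+1)^{1/2}.$$

Let $\mu\to\infty$ and then $j_0\to\infty$. By (A.6) and (A.7), $\mathbb E|Z-1|\to0$, as required. ■

For the claim in Section 3.1, note that $Var(Y(T))\lesssim\gamma\ln\mu\lesssim n\kappa^2\ln^2\mu$. If this goes to zero, then $\mathbb E(\mathcal L_T-1)^2\to0$ for a fixed $T$.

## A.1.4 Proof of Proposition 1

**Proof of Point (a).** Let $a=\min\{\sigma,1\}/2$. Take Cox processes with

$$\lambda^{(i)}(t)=\mu\big(1+aS_i\operatorname{sign}(t-1/2)\big).$$

The $S_i$ are independent random signs, with mean zero under the null and mean $\kappa/(2a)$ under the alternative. For small $\kappa$, the stated conditions hold, since $Var(\zeta)\le a^2/(1-\kappa/2)^2\le\sigma^2$. Even if the signs are observed, the chi-square divergence between the hypotheses is $(1+\kappa^2/(4a^2))^n-1\to0$.

**Proof of Point (b).** Put $\rho=\kappa/2$. Under the alternative, the days are Poisson with intensity $\mu(1+\rho\operatorname{sign}(t-T))$. Under the null, they are Cox with $h=\mu$ and

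$$\zeta^{(i)}(t)=1-\rho+n\rho I_i\big(1+\operatorname{sign}\sin\pi(t-U_i)\big).$$

Here, the $I_i$ are Bernoulli with mean $1/n$, the $U_i$ are uniform on $[0,2]$, and all are independent. This process is stationary, is at least $1/2$, has mean one, and has variance at most $2n\rho^2\le\sigma^2$.

With probability at least $1/(4e)$, exactly one $I_i$ equals one and the corresponding $U_i$ lies in $[1/4,3/4]$. The pooled intensity is then $n\mu(1+\rho\operatorname{sign}(t-U_i))$. Thus, the null law of the pooled process dominates $1/(4e)$ times its law under the uniform mixture of alternatives. The bound on the total error follows. ■

## A.1.5 Proof of Theorem 3

The statistics at $t$ now use data in $[t-w,t+w+1/L]$. The proof of Theorem 1(a) shows that, with probability going to one, every flagged point is within $3w/2$ of a jump. Since $\delta_{\min}\ge8w$, it remains to verify Lemma 4 at a grid point within $1/L$ of each $\delta_j$.

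Let $I_x=(x,x+1/L]$, $\Lambda_x=\int_{I_x}\lambda$ and $\bar\zeta_x=L\int_{I_x}\zeta$. Near $\delta_j$, and up to an additive constant, the density in (6) equals

$$\ln\bar\zeta_x+\frac{d_j}2\operatorname{sign}(x-\delta_j)+f_1(x)+f_2(x),\qquad f_2(x)=\ln\frac{1+N(I_x)}{\Lambda_x}.$$

Here, $|f_1|\le|d_j|$, and $f_1$ vanishes outside $[\delta_j-1/L,\delta_j]$. Note that $|d_j|\ge\kappa_j$.

The first term is stationary, and its variance is at most $\sigma_0^2$. To see this, write the centred process $\ln\zeta-\mathbb E\ln\zeta$ in its Karhunen–Loève expansion $\sum_k\xi_k\varphi_k(s)$, where $\sum_k\varphi_k(s)^2\le\sigma_0^2$. For a finite sum, the gradient of $\ln\bar\zeta_x$ with respect to $(\xi_k)$ is a weighted average of the vectors $(\varphi_k(s))_k$. Its norm is therefore at most $\sigma_0$. The Gaussian Poincaré inequality gives the variance bound, and Fatou's lemma extends it to the full series.

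Next, use $\ln^2y\le y-2+1/y$. Given $\zeta$, the ratio $(1+N(I_x))/\Lambda_x$ has mean $1+1/\Lambda_x$, and its reciprocal has mean $1-e^{-\Lambda_x}$. By Jensen's inequality, and because $\mathbb E\zeta^{-1}\le1+\sigma^2$,

$$\mathbb Ef_2(x)^2\le\mathbb E\Lambda_x^{-1}\le\frac{C_0L}\mu\,\mathbb E\zeta^{-1}\lesssim\frac1{n\ln^2\mu}.$$

This is both $o(\kappa^2)$ and $o(1/\ln K)$. By Lemma 3(b), $\|f_2\|_V=o(\kappa\ln K)$ and $\|f_2\|_Q=o(1)$. As $|\psi|\le2L$, the term $f_1$ contributes at most $2|d_j|$ to $V$ in absolute value.

Lemma 3 now gives

$$|m|=(1+o(1))\frac{|d_j|\ln K}\pi,\qquad\nu=\sigma_0+o(1)+C|d_j|\sqrt{\ln K},\qquad\mathbb EV_i^2\lesssim\nu^2+m^2 .$$

Both $\ln K$ and $\ln L$ are equivalent to $\ln\mu$. Hence (A.3) holds with $\sigma_0$ in place of $\sigma$, and $n|m|$ lies between one and a fixed power of $L$. Lemma 4 applies. ■

## A.1.6 Proof of Theorem 4

We repeatedly use $\phi(x+y)\le2\phi(x)+2\phi(y)$.

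**Step 1: false jumps.** Two points $t,t'$ with $4\ell<|t-t'|\le256\ell$ cannot both be dominant at scale $\ell$. Indeed, the inner interval of each lies in the outer region of the other in (7), so each inner integral would exceed the other. Consequently, if an interval of length $\ell_{k-1}$ is divided into 256 cells of length $\ell_k$, at most five cells contain a point that is dominant at scale $\ell_k$.

Let $t$ be a grid point farther than $3\ell_p$ from all the jumps. Divide $[t,t+\ell_p)$ repeatedly in this way. For a given set of $8p$ scales, the fraction of its grid points that are dominant at all of them is at most $(5/256)^{8p}$. There are $\binom{9p}p\le(9e)^p$ such sets.

Whether a point is marked depends only on the data within $2\ell_p$ of it. By Condition 3(b), all grid points of $[t,t+\ell_p)$ are marked with the same probability. This probability is therefore at most $(9e)^p(5/256)^{8p}$. By independence, the expected number of such $t$ marked by both days is at most

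$$256^{10p}(9e)^{2p}(5/256)^{16p}=\Big(\frac{(9e)^2\,5^{16}}{256^6}\Big)^p\le2^{-p}.$$

**Step 2: the total noise over scales.** Let $\Lambda(I)=\int_I\lambda$, and let $\bar\zeta(I)$ be the average of $\zeta$ over $I$. Define

$$\tilde R_\ell(x)=\ln\frac{\Lambda((x,x+\ell])}{\Lambda((x-\ell,x])},\qquad Z_\ell(x)=\ln\frac{\bar\zeta((x,x+\ell])}{\bar\zeta((x-\ell,x])}.$$

By stationarity, $g(\ell)=\mathbb E\ln\bar\zeta(I)$ depends only on $\ell=|I|$. By Jensen's inequality, $-B\le g\le0$. For positive $a$ and $b$,

$$\ln\frac{a+b}2-\frac{\ln a+\ln b}2=\ln\cosh\Big(\frac12\ln\frac ab\Big).$$

Hence $g(2\ell)-g(\ell)=\mathbb E\ln\cosh(Z_\ell/2)$. Since $\phi(y)\lesssim\ln\cosh(y/2)$, summing over dyadic scales gives

$$\sum_{k\ge1}\mathbb E\phi(Z_{2^{-k}})\lesssim B. \tag{A.8}$$

We now control the counting error. We have $\mathbb E(\ln\bar\zeta(I))_-\le B+1$, so $\Pr(\bar\zeta(I)<2^{-p})\lesssim1/p$. Also, $\phi(\ln y)\le2|y-1|$. Thus, for any positive random variable $U$,

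$$\mathbb E\,\phi\Big(\ln\frac U{\Lambda(I)}\Big)\lesssim\frac1p+\frac{2^p\,\mathbb E|U-\Lambda(I)|}{\mu|I|}. \tag{A.9}$$

For $U=1+N(I)$, the martingale isometry gives $\mathbb E|U-\Lambda(I)|\le1+\sqrt{C_0\mu|I|}$. If $|I|\ge\ell_{10p}$, then $\mu|I|\ge2^{80p}$. Therefore

$$\mathbb E\phi\big(R_\ell(x)-\tilde R_\ell(x)\big)\lesssim1/p,\qquad\ell\ge\ell_{10p}. \tag{A.10}$$

**Step 3: true jumps.** Let $t$ be the grid point nearest to $\delta_j$, and let $\ell$ be one of the $9p$ scales. Define

$$\chi_\ell(x)=\phi\big(R_\ell(x)-\tilde R_\ell(x)\big)+\phi(Z_\ell(x))+\phi\big(Z_{\ell/2}(x+\ell/2)\big),\qquad\mathcal E_\ell=\frac1\ell\int_{|x-t|\le258\ell}\chi_\ell(x)\,dx .$$

By (A.8) and (A.10), the sum of $\mathbb E\mathcal E_\ell$ over the $9p$ scales is $\lesssim1$.

In the outer region of (7), both windows lie in one segment, so $\tilde R_\ell=Z_\ell$. Hence the right hand side of (7) is at most $2\ell\mathcal E_\ell$.

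The inner region contains $[\delta_j-\ell/2,\delta_j]$. For $x$ in this interval,

$$\tilde R_\ell(x)-Z_\ell(x)=\ln\big(1+(e^{d_j}-1)a(x)\big),$$

where $a(x)$ is the share of $\int_x^{x+\ell}\zeta$ that lies to the right of $\delta_j$. If $|Z_{\ell/2}(x+\ell/2)|\le1$, then $a(x)\ge1/(1+e)$. The absolute value of the last display is then at least a constant times $\min\{|d_j|,1\}\ge\kappa/2$. Otherwise, $\chi_\ell(x)\ge1$. In both cases,

$$\kappa^2\lesssim\phi(R_\ell(x))+\chi_\ell(x).$$

Integrating, the left hand side of (7) is at least $\ell(c\kappa^2-\mathcal E_\ell)$ for an absolute constant $c>0$. So $t$ is dominant whenever $\mathcal E_\ell<c\kappa^2/3$.

By Markov's inequality, the probability that more than $p$ scales fail on a given day is $\lesssim1/(p\kappa^2)$. Take a union bound over the two days and the jumps, and use Step 1. Outside an event of probability $\lesssim J/(p\kappa^2)$, each jump has a retained point next to it, and each retained point is within $3\ell_p$ of a jump. Since $\delta_{\min}>12\ell_p$, there is one group for each jump. As $\ln\mu\lesssim p$, this proves the first bound.

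**Step 4: jump sizes.** Let $\ell=2^{-k}$ with $p<k\le2p$. Then $\tilde R_\ell(\delta_j)=d_j+Z_\ell(\delta_j)$.

On $\mathcal R$, moving the two windows from $\delta_j$ to $\hat\delta_j$ changes each count by at most the number of trades within $3\ell_p$ of the points $\delta_j$ and $\delta_j\pm\ell$. This number has mean $\lesssim\mu\ell_p$, and $2^p\ell_p/\ell\le2^{-5p}$. Apply (A.9) to each window, using the moved count on $\mathcal R$ and the original count otherwise. This gives

$$\mathbb E\big[1_{\mathcal R}\,\phi\big(R_\ell(\hat\delta_j)-\tilde R_\ell(\delta_j)\big)\big]\lesssim1/p .$$

Together with (A.8), we obtain

$$\mathbb E\Big[1_{\mathcal R}\sum_{k=p+1}^{2p}\phi\big(R_{2^{-k}}(\hat\delta_j)-d_j\big)\Big]\lesssim1 .$$

By the definition of a median, at least half of the $p$ terms are no smaller than $\phi(\hat d_j-d_j)$. This proves the second bound. ■
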